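# Bernstein Likelihood Estimation in a Two-sample Semiparametric Model with Vanishing Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression is efficient in the two-sample density ratio model when the densities are fixed. We prove that the maximum approximate Bernstein likelihood estimator converges faster, by a power of the sample size $n$, when the overlap of the two densities is $n^{-\tau}$ with $0<\tau<1$. We assume that the regressors are polynomials, that the rescaled log densities have smooth unimodal limits which cross once, and that the data reach both ends of the support. The degree is of order $\log n$ and must approximate the baseline with relative error $O(n^{-1/2})$, which is possible for analytic log densities. The exponent of the rate is given by an obstacle problem in the complex plane. It cannot be improved when the degree exceeds the one needed for the approximation by a fixed factor. If the slope is approximately known, the estimator remains consistent over a range of sample sizes at which the samples are completely separated, and it recovers both densities in relative error across the gap.

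## 1 Introduction

Two populations are hard to compare when few observations fall where both are present. The better a diagnostic marker discriminates, the fewer such observations there are. A method which represents an unknown distribution by point masses at the observations cannot use the regularity of the densities to make up for this shortage. A method which estimates the densities smoothly might do so, and one would like to know by how much.

Let the densities $f_0$ and $f_1$ of the "control" and "case" data satisfy the density ratio model
$$f_1(x)=f_0(x)\exp\{\alpha^\top\tilde r(x)\},\qquad \tilde r=(1,r^\top)^\top,\quad \alpha=(\alpha_0,\theta^\top)^\top\in\mathbb R^{d+1}.\tag{1}$$
We call $\alpha_0$ the intercept and $\theta$ the slope. The maximum empirical likelihood estimator (MELE) $\tilde\alpha$ is obtained by logistic regression (Prentice and Pyke, 1979; Qin and Zhang, 1997). It is semiparametrically efficient for fixed densities (Breslow, Robins and Wellner, 2000), and it does not exist for completely separated samples (Albert and Anderson, 1984).

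Guan (2021) replaced the point masses by the Bernstein polynomial model of Guan (2016) and obtained the maximum approximate Bernstein likelihood estimator (MABLE) $\hat\alpha$. In his simulations it beat logistic regression by a margin that grew with the separation. For samples of size 50 from $N(0,1)$ and $N(\mu,1)$, the ratio of the mean squared errors of the slopes rose from 1.09 at $\mu=0.25$ to 1.84 at $\mu=2$. A first-order theory for fixed densities and regular estimators cannot account for this.

The same question arises for ratios of normalizing constants, where $\theta$ is known and $\alpha_0$ is a free energy difference. There the MELE is the acceptance ratio estimator of Bennett (1976), who also proposed interpolating between two histograms that do not overlap. Micaletto (2026) bounds the error of the classification estimator in terms of the overlap. Chatterjee and Diaconis (2018) and Block and Shetty (2026) find the sample sizes needed in the one-sample problem. These results do not exploit smoothness of the baseline. At the other extreme, Efron (1975) computed the loss of logistic regression when the densities are known to be normal.

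In this paper we let the overlap $\int\min(f_0,f_1)$ decrease as a power of $n$ and take a degree of order $\log n$. Under Assumptions A1–A3 below we obtain a rate for the MABLE, and we show that its exponent is optimal if the degree has some room to spare. Wherever logistic regression has a positive exponent, that of the MABLE is strictly larger. With an approximately known slope, the exponent of the MABLE stays positive for some time after the samples have separated completely.

The closest earlier ideas concern the extrapolation of one analytic function or density (Demanet and Townsend, 2019; Batenkov, Demanet and Mhaskar, 2019; Daskalakis et al., 2021). Those methods use a prior bound on the function outside the observed region. The MABLE is given no such bound. It obtains one from the second sample and the nonnegativity of its weights. Our tools are weighted extremal functions (Saff and Totik, 1997) and the construction of polynomials from Hörmander's estimate, as in Berman (2009). The inequality $|P(z)|\le P(|z|)$ is also the basis of the study of polynomials with positive coefficients by Bergweiler and Eremenko (2015).

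Throughout, the support is $[0,1]$, both samples have size $n$, and the components of $\tilde r$ are fixed, linearly independent polynomials.

Section 2 defines the estimator and the exponent, and Section 3 illustrates the results with normal distributions. The theorems are stated in Section 4 and their limitations are discussed in Section 5. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Approximate Bernstein Polynomial Model

Let $\beta_{mj}(x)=(m+1)\binom mjx^j(1-x)^{m-j}$. For a probability vector $p$, we call $f_m(x;p)=\sum_{j=0}^mp_j\beta_{mj}(x)$ a Bernstein density of degree $m$. These families increase with $m$. Given observations $x_{ij}$ from $f_i$, the MABLE $(\hat\alpha,\hat p)$ is any maximizer of
$$\ell_m(\alpha,p)=\sum_{i=0}^1\sum_{j=1}^n\log f_m(x_{ij};p)+\alpha^\top\sum_{j=1}^n\tilde r(x_{1j})$$
over
$$\Theta_m=\Big\{(\alpha,p):\ \|\alpha\|\le m^2,\ \int_0^1 f_m(x;p)e^{\alpha^\top\tilde r(x)}dx=1\Big\}.$$
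The true $\alpha$ will be of order $m$. The density estimates are $\hat f_0=f_m(\cdot;\hat p)$ and $\hat f_1=\hat f_0\exp(\hat\alpha^\top\tilde r)$.

A degree of order $\log n$ suffices for an infinite-dimensional class of baselines, even when they vary by powers of $n$.

**Proposition 1.** *Fix a complex neighborhood of $[0,1]$ and $B>0$. There is a constant $K_0$ with the following property. Suppose that $n\ge2$, that $\log f_0$ is analytic with $|\log f_0|\le B\log n$ in this neighborhood, and that $m\ge K_0\log n$. Then some Bernstein density $f$ of degree at most $m/2$ satisfies $|f/f_0-1|\le2/n$ on $[0,1]$.*

### 2.2 The accuracy function

Let $n$, $f_0$, $f_1$ and $\alpha$ depend on $m\to\infty$, with
$$m^{-1}\log n\to c\in(0,\infty),\qquad m^{-1}\log f_i\to\phi_i\ \text{ uniformly on }[0,1].\tag{2}$$
We will assume that $\phi_0$ and $\phi_1$ have modes $x_0<x_1$ and cross at one point $x_*$ between them. Put $I=-\phi_0(x_*)$. Then $\phi_i(x_i)=0$ and
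$$\int\min(f_0,f_1)=e^{-mI+o(m)}.\tag{3}$$

The map $z=x/(1-x)$ identifies $[0,1]$ with the subset $[0,\infty]$ of the Riemann sphere, which we call the *axis*. Functions of $x$ are regarded as functions on the axis, and $z_0,z_*,z_1$ correspond to $x_0,x_*,x_1$. Define
$$U(z)=\log(1+|z|)+\phi_0\Big(\frac{|z|}{1+|z|}\Big),\qquad D_i=\frac{c+\phi_i}2,\qquad D=\max(D_0,D_1).$$
The polynomial $P(z)=(1+z)^mf_m(x;p)$ has nonnegative coefficients. If $f_m(\cdot;p)/f_0\to1$ uniformly, then $m^{-1}\log P(|z|)\to U(z)$ uniformly, so $U$ is subharmonic.

Call a function $w$ on the sphere *admissible for $D$* if
$$U-w\ \text{is subharmonic},\qquad w\ge0\ \text{everywhere},\qquad w\ge D\ \text{on the axis}.\tag{4}$$
At infinity, regularity statements about $U$, $U-w$ and similar functions refer to the function minus $\log|z|$. The *accuracy function* $w=w_c$ is the least admissible function. It exists and is continuous by Lemma 1. Define
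$$\gamma(c)=\min_{x_0\le x\le x_1}w_c(x),\qquad c_*=\inf\{c>0:\gamma(c)>0\}.$$

To motivate (4), suppose that a fitted density has relative error $e^{-mw}$. The error is a polynomial, which suggests the first condition. Nonnegative coefficients bound a polynomial on a circle by its value on the axis, which suggests the second. The third is the accuracy provided by the roughly $n\max(f_0,f_1)$ observations near a point. By Theorem 3, logistic regression does no better than the third condition alone.

## 3 The Normal Example

Guan (2021) works with $N(0,1)$ and $N(\mu,1)$ on $[-4,\mu+4]$ and $r(x)=x$. Truncate both distributions to this interval, rescale it to $[0,1]$, and let $\mu^2/m\to\lambda>0$. Then
$$\phi_0(x)=-\lambda x^2/2,\qquad\phi_1(x)=-\lambda(1-x)^2/2,\qquad I=\lambda/8.$$
Suppose that $\log n$ is of order $\mu^2$ and that $\lambda$ is small. By Proposition 1, all assumptions of Section 4 hold.

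Logistic regression needs $\log n$ to exceed about $\mu^2/8$. Above this level the MABLE is more accurate by a power of $n$. If the slope is approximately known, Theorem 4 shows that the threshold for the MABLE is only
$$\log n=\frac{\mu^2}8-\{1+o(1)\}\frac{\mu^4}{96m},$$
where first $m\to\infty$ and then $\lambda\to0$.

Some knowledge of the slope is necessary when $c<I$. Put $s=\sqrt{f_0f_1}$ and $f_i'=(f_i+s)/(1+\int s)$. These densities satisfy (1) with parameter $\alpha/2$. Proposition 1 applies to both $f_0$ and $s/\int s$, so $f_0'$ is as well approximated by the Bernstein model as $f_0$. Since $n\int s=e^{m(c-I)+o(m)}\to0$, the two pairs of densities cannot be distinguished.

## 4 Large Sample Properties

We use the following assumptions. The first contains the approximation condition of Guan (2021) at the accuracy $n^{-1/2}$.

**A1.** The limits (2) hold, and $f_m(x;p)/f_0(x)=1+O(n^{-1/2})$ uniformly in $x$ for some sequence of probability vectors $p$.

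**A2.** Each $\phi_i$ belongs to $C^1[0,1]$ and is nondecreasing on $[0,x_i]$ and nonincreasing on $[x_i,1]$, where $0\le x_0<x_*<x_1\le1$. The difference $\phi_1-\phi_0$ has the sign of $x-x_*$, and $\phi_0'(x_*)<0<\phi_1'(x_*)$.

**A3.** $c+\phi_0(0)>0$ and $c+\phi_1(1)>0$.

Assumption A3 says that the data reach both ends of the interval. It is automatic if $x_0=0$ and $x_1=1$, as in Section 3.

**Theorem 1.** *Assume A1–A3 and let $\epsilon>0$.*

*(i) If $c>I$, then with probability tending to one*
$$\|\hat\alpha-\alpha\|\le e^{-m\{\gamma(c)-\epsilon\}},\qquad\Big|\frac{\hat f_i(x)}{f_i(x)}-1\Big|\le e^{-m[\min\{w_c(x),\gamma(c)\}-\epsilon]}\tag{5}$$
*for all $x\in[0,1]$ and $i=0,1$.*

*(ii) If $c>c_*$, there is $\eta>0$ such that the same conclusion holds when the slope is restricted to a closed set which contains $\theta$ and has diameter at most $\eta m$.*

*In both cases $\gamma(c)>0$ and $\min_{[0,1]}w_c>0$.*

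The exponent is optimal even when the slope is known exactly.

**Theorem 2.** *Assume A1 and A2. Suppose that the density in A1 is also a Bernstein density of degree at most $(1-\kappa)m$ for a fixed $\kappa>0$. For every $\epsilon>0$ there is a second sequence $(f_0',f_1',\alpha')$ satisfying (1), A1 and A2, with the same slope and the same limits $\phi_i$, such that*
$$|\alpha_0'-\alpha_0|\ge e^{-m\{\gamma(c)+\epsilon\}}$$
*for large $m$, while the total variation distance between the two laws of the data tends to zero.*

Every estimator therefore errs by at least half this amount, with probability at least $1/2-o(1)$, under one of the two laws. In particular, no rate that is a negative power of $n$ can be guaranteed when $c\le c_*$.

**Theorem 3.** *Assume A1 and A2.*

*(i) For every $c>0$ we have $(c-I)/2<\gamma(c)<c/2$. Moreover, $c_*<I$.*

*(ii) If $c<I$, then with probability tending to one the samples are completely separated and the MELE does not exist. If $c>I$ and $\epsilon>0$, the probability that the MELE exists and satisfies $\|\tilde\alpha-\alpha\|\le e^{-m\{(c-I)/2+\epsilon\}}$ tends to zero.*

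The distance between the two thresholds has a simple limit when the degree is large relative to the slope.

**Theorem 4.** *Let $\phi_i=\lambda\psi_i$, where $\psi_0,\psi_1\in C^2[0,1]$ are fixed, have maximum zero and satisfy A2. As $\lambda\to0$,*
$$I-c_*=\frac{1+o(1)}6\,x_*(1-x_*)\,|\phi_0'(x_*)\phi_1'(x_*)|.$$

**Remark 1.** Under A1–A3 with $c>I$, Theorems 1 and 3 show that the MABLE improves on the MELE by a factor of at least $n^{\delta}$, for every $\delta<\{\gamma(c)-(c-I)/2\}/c$. This bound on $\delta$ is positive.

**Remark 2.** By (5), every probability under $f_0$ or $f_1$ is estimated with vanishing relative error. In case (ii) with $c<I$, this includes the error rates of the diagnostic test with cutoff $x_*$, although with high probability no observation is misclassified.

## 5 Concluding Remark

The gain below the overlap threshold comes from combining the samples. From one sample alone, a Bernstein density cannot be estimated in relative error where it is far below $1/n$, because a beta component of weight $o(1/n)$ can be added unnoticed. Under (1) the same component enters both densities. A component hidden from the controls may be exposed by the cases, and the accuracy function measures how far this protection extends.

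We have not treated data-driven degrees or intervals which extend beyond the data. The rates are determined up to factors $n^{o(1)}$. For $c\le c_*$, Theorem 2 excludes polynomial rates but does not exclude slower convergence.

## Appendix

We use three standard results.

**(F1)** (Ransford, 1995, Chapter 3.) For a family of subharmonic functions that is locally bounded above, the upper regularization of the supremum is subharmonic and equals the supremum off a polar set. A segment with a polar set removed is non-thin at every point of the segment. A subharmonic function is continuous if its restriction to the support of its Riesz measure is finite and continuous.

**(F2)** (Hörmander, 1983, Theorem 4.1.9.) A locally bounded sequence of subharmonic functions $v_j$ has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along it, $\limsup_j\sup_K(v_j-\varphi)\le\sup_K(v-\varphi)$ for compact $K$ and continuous $\varphi$.

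**(F3)** (Hörmander, 1990, Theorem 4.4.2.) If $\varphi$ is subharmonic in $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial h=g$ has a solution with $\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

An inequality between subharmonic functions which holds almost everywhere holds everywhere. Near infinity, all local arguments are made in the variable $1/z$.

### A.1 Proof of Proposition 1

Put $N=\log n$ and $\psi=N^{-1}\log f_0$. Choose an ellipse with foci 0 and 1 whose closed interior lies in the neighborhood. Let $T$ be a Chebyshev polynomial for $[0,1]$, of degree $l$ so large that $|T|\ge4$ on the ellipse. Cauchy's formula gives, on $[0,1]$,
$$\psi=\sum_{j\ge0}a_jT^j,\qquad a_j(x)=\frac1{2\pi\mathrm i}\oint\frac{T(\zeta)-T(x)}{\zeta-x}\,\frac{\psi(\zeta)}{T(\zeta)^{j+1}}\,d\zeta.$$
The $a_j$ are real polynomials of degree less than $l$ with coefficients $O(4^{-j})$.

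The coefficients of $T$ in the basis $\binom kix^i(1-x)^{k-i}$ are $T(i/k)+O(1/k)$. Fix $k\ge l$ for which they are at most 2 in modulus. The Bernstein coefficients of a product are averages of products of the coefficients of the factors. Hence, for a constant $C$, the polynomial $q_j=a_jT^j+C2^{-j}$ has Bernstein coefficients in $[0,2C2^{-j}]$ at degree $k(j+1)$.

Now $f_0\propto\prod_j\exp(Nq_j)$. Expand the exponentials and keep the terms of total degree at most $m/2$, counting $q_j$ as having degree $k(j+1)$. The fraction discarded at $x$ is $\Pr\{\sum_jk(j+1)Y_j>m/2\}$, where the $Y_j$ are independent Poisson variables with means $Nq_j(x)$. With $e^{tk}=3/2$, Markov's inequality bounds it by
$$\exp\Big\{-tm/2+N\sum_j2C2^{-j}(3/2)^{j+1}\Big\}.$$
This is at most $1/n$ when $K_0$ is large. Normalizing the retained polynomial gives $f$. ∎

### A.2 Properties of the accuracy function

**Lemma 1.** *Let $D$ be any continuous function on the axis. There is a least admissible function $w$, and $V=U-w$ has the following properties.*

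*(a) $w$ is continuous, and $V$ is harmonic off $S=\{w=0\}\cup\{z\in[0,\infty]:w=D\}$.*

*(b) $w(z)\le w(|z|)$.*

*(c) $w$ has no corner. That is, there are no real $t_0$ and $k_-<k_+$ such that*
$$w(e^t)\ge w(e^{t_0})+\max\{k_-(t-t_0),k_+(t-t_0)\}$$
*for all real $t$ near $t_0$.*

*Proof.* Large constants are admissible. Let $V$ be the regularized supremum of $U-w'$ over admissible $w'$. It is subharmonic and at most $U$. By (F1), $V\le U-D$ on the axis off a polar set, and then everywhere on the axis by non-thinness. So $w=U-V$ is the least admissible function.

(a) Since $w$ is lower semicontinuous, both parts of $S$ are closed. Replacing $V$ by its Poisson integral on a sufficiently small disc about a point outside $S$ preserves the constraints. By maximality, $V$ is harmonic there. The restriction of $V$ to each part of $S$ is continuous, so $V$ is continuous by (F1).

(b) Let $z$ be off the axis, and let $\sigma$ be the reflection in the line through 0 which exchanges $z$ and $|z|$. Replace $V$ by $\max(V,V\circ\sigma)$ on the open half-plane containing $z$. The result is subharmonic, because it is continuous, dominates $V$, and equals $V$ on the line. It is at most $U$, since $U$ is radial, and it is unchanged on the axis. Maximality gives $V(z)\ge V(|z|)$.

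(c) Suppose there is a corner. Since $U(e^t)$ is differentiable, subtracting an affine function of $\operatorname{Re}\zeta$ from $V(e^{t_0+\zeta})$ gives a continuous subharmonic $v$ with $v(0)=0$ and $v(\zeta)\le-2k|\zeta|$ for small real $\zeta$, where $k>0$. The function
$$H(\zeta)=-k\operatorname{Re}\zeta+\frac{2k}\pi\operatorname{Im}(\zeta\log\zeta)+K\operatorname{Im}\zeta$$
is harmonic in the upper half-plane and equals $-k|\zeta|$ on the real line. For large $K$ it dominates $v$ on the boundary of a small half-disc, and hence inside. Thus $v(\mathrm iy)\le(2k/\pi)y\log y+Ky<0$ for small $y>0$. But (b) gives $v(\mathrm iy)\ge0$. ∎

We now return to $D=\max(D_0,D_1)$.

**Lemma 2.** *We have $w\le c/2$, $w(z_i)=D_i(z_i)=c/2$, and $D(z_*)<w(z_*)<c/2$. Let $a$ be the largest point of the axis where $w=D_0$, and $b$ the smallest where $w=D_1$. Then $z_0\le a<z_*<b\le z_1$.*

*Proof.* The constant $c/2$ is admissible, which gives the first two claims. Equality of $w$ and $D$ at $z_*$ would give $w$ a corner. The ordering follows because $D_0<D_1$ to the right of $z_*$ and $D_1<D_0$ to its left.

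Suppose that $w(z_*)=c/2$. The complement of $[0,a]\cup[b,\infty]$ in the sphere is connected. Near each of its points where $w=c/2$, the function $w=U-V$ is subharmonic and hence constant. So $w\equiv c/2$, and $U$ is harmonic off the axis. Being radial, $U$ is then affine in $\log|z|$. This is impossible, since $U-\log(1+|z|)$ is bounded. ∎

### A.3 Proof of Theorem 1

Theorem 3(i), proved independently below, shows that $\gamma=\gamma(c)>0$ in both cases. On $[0,x_0]$ and $[x_1,1]$ we have $w\ge D>0$ by A2 and A3. Thus $w$ is positive on the whole axis.

Replace $f_0$ by the Bernstein density of A1 and adjust the intercept. This changes both densities by factors $1+O(n^{-1/2})$. The likelihood ratio of the original law of the data to the new one has bounded second moment, so events negligible under the new law are negligible under the original. As $w\le c/2$, the change does not affect (5). We may therefore assume $f_0=f_m(\cdot;p)$.

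The main step is deterministic.

**Lemma 3.** *Let $(\hat\alpha,\hat p)\in\Theta_m$ be any nonrandom sequence or subsequence with*
$$\int\big(\hat f_i^{1/2}-f_i^{1/2}\big)^2\le4m^5/n\quad(i=0,1)\tag{6}$$
*and $\hat\theta-\theta=o(m)$. Then (5) holds for every $\epsilon>0$ and all large $m$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

*Step 1. Two error polynomials.* Put
$$R_i=\hat f_i/f_i,\qquad G=R_0/R_1=e^{-(\hat\alpha-\alpha)^\top\tilde r},\qquad\Gamma=\max\{1,\sup R_0,\sup G\},$$
with suprema over $[0,1]$. Since $\hat\theta-\theta=o(m)$, truncating the exponential series of $-(\hat\theta-\theta)^\top r$ gives a polynomial $g$ of degree at most $k=o(m)$ with $|1+g-G|\le\Gamma/n$ on $[0,1]$. Define
$$F_0=(\hat f_0-f_0)/\Gamma,\qquad F_1=F_0-f_0g/\Gamma.$$
We have $|R_0-1|\le2\Gamma|\sqrt{R_0}-1|$ and $|R_0-G|\le2\Gamma|\sqrt{R_1}-1|$. So (6) gives $\int(F_i/f_0)^2f_i\le e^{o(m)}/n$.

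Approximate $e^{\phi_i/2-\phi_0}$ uniformly by a positive polynomial $q$, and apply the inequality $\sup_{[0,1]}|Q|\le(1+\deg Q)\|Q\|_{L^2[0,1]}$ to $Q=F_iq^m$. Since the approximation can be arbitrarily close,
$$|F_i|/f_0\le e^{-mD_i+o(m)}\quad\text{uniformly on }[0,1].\tag{7}$$

Put $N=m+k$, $P_i(z)=(1+z)^NF_i(x)$ and $v_i=N^{-1}\log|P_i|$. Nonnegativity of the weights gives, for complex $z$,
$$|(1+z)^mf_0(x)|\le e^{mU(z)+o(m)},\qquad|(1+z)^m\hat f_0(x)|\le\Gamma e^{mU(z)+o(m)}.$$
The Bernstein–Walsh inequality gives $|(1+z)^kg(x)|\le2^k(1+|z|)^k\sup|g|$, and $\sup|g|\le3\Gamma$. Together with (7), these bounds show that, uniformly,
$$v_i\le U+o(1)\ \text{ everywhere},\qquad v_i\le U-D_i+o(1)\ \text{ on the axis}.\tag{8}$$

*Step 2. Passage to the limit.* Take a subsequence along which $-m^{-1}\log(\sup|g|/\Gamma)\to\nu\in[0,\infty]$. By (F2), we may also assume that $\max(v_i,V)$ converges to a subharmonic function $V+u_i$.

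Let $w_{(i)}$ be the least admissible function for $D_i$. By (8), $0\le u_i\le w-w_{(i)}$. So $u_i$ vanishes where $w=0$ and where $w=D_i$. Off $S$ it is subharmonic, by Lemma 1(a). Consequently $u_0$ is subharmonic in $\{|z|<b\}$ and $u_1$ in $\{|z|>a\}$, including infinity. Also $u_0(a)=u_1(b)=0$.

The bounds of Step 1 give $N^{-1}\log|P_0-P_1|\le U-\nu+o(1)$, with the obvious meaning if $\nu=\infty$. Hence
$$u_0\le\max(u_1,w-\nu),\qquad u_1\le\max(u_0,w-\nu).\tag{9}$$
Since $k=o(m)$, every fixed subinterval of $[0,1]$ contains a point where $|g|\ge e^{-o(m)}\sup|g|$. Applying (F2) on that interval and then shrinking it, we obtain
$$w-\nu\le\max(u_0,u_1)\quad\text{on }(0,\infty).\tag{10}$$

*Step 3. A separating circle.* Let $M_i(t)=\max_{|z|=e^t}u_i(z)$ and $J=(\log a,\log b)$. By the three circles theorem, $M_0$ is convex and nondecreasing for $t<\log b$, and $M_1$ is convex and nonincreasing for $t>\log a$.

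If $t\in[\log a,\log b)$ is finite and $M_0(t)>0$, then the left derivative of $M_0$ at $t$ is positive. Otherwise the maximum principle would make $u_0$ a positive constant on $\{|z|<e^t\}$, contradicting $u_0(a)=0$ and upper semicontinuity. The symmetric statement holds for $M_1$. By (9), (10) and Lemma 1(b), for $t\in J$,
$$w(e^t)-\nu\le\max\{M_0(t),M_1(t)\},\quad\text{with equality if }M_0(t)\ne M_1(t).\tag{11}$$

There are three cases.

* Suppose $M_0(t_0)=M_1(t_0)$ for some $t_0\in J$. If the common value were positive, the two functions would cross with slopes of opposite signs, and (11) would give $w$ a corner. So the common value is zero. Put $\rho=e^{t_0}$.

* Suppose $M_0>M_1$ on $J$, so that $w(e^t)=\nu+M_0(t)$ there. We claim that $M_0(t)\to0$ as $t\downarrow\log a$. For $a=0$ this follows from $u_0(0)=0$. If $a>0$ and $M_0(\log a)>0$, then $w$ has a positive right derivative at $a$. But $w\ge D_0$, $w(a)=D_0(a)$ and $D_0'(a)\le0$, so $w$ would have a corner. The claim follows, and it forces $M_1=0$. Put $\rho=a$.

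* The case $M_1>M_0$ on $J$ is symmetric, with $\rho=b$.

In each case $u_0=0$ on $\{|z|<\rho\}$ and $u_1=0$ on $\{|z|>\rho\}$. Moreover $\max(M_0,M_1)\to0$ as $t\to\log\rho$ within $J$. So (11) gives $\nu\ge w(\rho)\ge\gamma$.

*Step 4. Conclusion.* By (9), $V+u_0\le\max(V,U-\gamma)$ off the circle $|z|=\rho$, and hence everywhere. Then (F2) gives $v_0\le U-\min(w,\gamma)+o(1)$ uniformly. Therefore, on $[0,1]$,
$$|R_0-1|\le\Gamma e^{-m\min(w,\gamma)+o(m)},\qquad|G-1|\le\Gamma e^{-m\gamma+o(m)}.$$
Both right sides are uniformly $o(\Gamma)$, so the definition of $\Gamma$ forces $\Gamma\to1$. Now (5) follows from $R_1=R_0/G$ and the linear independence of the components of $\tilde r$. ∎

We next verify (6) for the MABLE by the usual bracketing argument (compare Wong and Shen, 1995). Round the weights upward, and round $\alpha$, on a grid of mesh $e^{-m^3}$. Then raise the intercept by a sufficient constant multiple of the mesh. This produces $e^{O(m^4)}$ pairs $(b_0,b_1)$ with $\int b_i\le1+1/n$, such that every pair of densities in the model is dominated by one of them.

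Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\Big\{\prod_{i,j}\frac{b_i(x_{ij})}{f_i(x_{ij})}\ge1\Big\}\le\exp\Big\{1-\frac n2\sum_i\int\big(b_i^{1/2}-f_i^{1/2}\big)^2\Big\}.$$
Take a union bound over the pairs for which the last sum exceeds $m^5/n$. A dominated density is within squared Hellinger distance $1/n$ of $b_i$. Thus, with probability tending to one, every parameter whose likelihood is at least the true one satisfies (6).

(i) If $c>I$, both $\phi_i$ exceed $-c$ on a closed interval about $x_*$. By (6), $R_0$ and $R_1$ tend to one in measure on this interval. So the polynomial $(\hat\alpha-\alpha)^\top\tilde r$ tends to zero in measure there, which implies $\hat\alpha-\alpha\to0$. Lemma 3 therefore applies to every sequence satisfying (6). Hence (5) holds uniformly over such parameters.

(ii) There is $\eta>0$ such that, for large $m$, no parameter satisfying (6) has $1\le\|\hat\theta-\theta\|\le\eta m$. Otherwise a diagonal subsequence would have $1\le\|\hat\theta-\theta\|=o(m)$, contrary to Lemma 3. So the restricted maximizer has $\|\hat\theta-\theta\|<1$ with probability tending to one, and Lemma 3 gives (5) as before. ∎

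### A.4 Proof of Theorem 2

Let $P(z)=(1+z)^mf_m(x;p)=\sum_jc_jz^j$, with $p$ from A1. We first show that
$$c_j\ge e^{-o(m)}\inf_{\rho>0}P(\rho)\rho^{-j}\quad\text{uniformly in }0\le j\le m.\tag{12}$$
By hypothesis $P=(1+z)^lP^\circ$, where $l=\lfloor\kappa m\rfloor$ and $P^\circ$ has nonnegative coefficients. It suffices to consider sequences with $j/m\to\xi$.

The derivative of $U(e^t)$ is $x+x(1-x)\phi_0'(x)$, which runs continuously from 0 to 1. If $0<\xi<1$, choose $\rho=e^t$ where it equals $\xi$. The probabilities $c_i\rho^i/P(\rho)$ are the law of an independent sum $Y+B$, with $B$ binomial with parameters $l$ and $x=\rho/(1+\rho)$. Chernoff's bound and the differentiability of $U$ give $(Y+B)/m\to\xi$ in probability. Hence $j-Y=lx+o_P(m)$. Binomial probabilities at $lx+o(m)$ are $e^{-o(m)}$, so $c_j\rho^j/P(\rho)=e^{-o(m)}$.

If $\xi=0$, then $c_j\ge c_0=e^{mU(0)+o(m)}$. The infimum in (12) is at most $e^{mU(\rho)+o(m)}$ for every fixed $\rho>0$, and we let $\rho\to0$. The case $\xi=1$ is symmetric. This proves (12).

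By Lemma 2, $\gamma<c/2$. Fix $\eta>0$ with $5\eta<\min(\epsilon,c/2-\gamma)$. By Lemma 1(b), there is an annulus $A=\{\rho_1\le|z|\le\rho_2\}$, with $z_0<\rho_1<\rho_2<z_1$, such that $w<\gamma+\eta$ on a neighborhood of $A$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to 0 for $|z|\le\rho_1$ and to 1 for $|z|\ge\rho_2$.

By (F3) there is $h$ with $\bar\partial h=P\bar\partial\chi$ and
$$\int|h|^2e^{-2mV}(1+|z|^2)^{-2}\le e^{2m(\gamma+\eta)+o(m)}.$$
Since $V(\bar z)=V(z)$, we may replace $h(z)$ by $\{h(z)+\overline{h(\bar z)}\}/2$. The entire function $Q=\chi P-h$ has finite weighted norm, and $V=\log|z|+O(1)$ at infinity. So $Q$ is a real polynomial of degree at most $m$.

Near $A$ we have $|P|\le e^{m(V+\gamma+\eta)+o(m)}$, so $Q$ obeys the same integral bound there as $h$. Off $A$, the function $h$ is holomorphic. Apply the mean value inequality on discs of small fixed radius, to $Q$ near $A$ and to $h$ elsewhere. By the continuity of $V$, for large $m$,
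$$|h|\le e^{m(V+\gamma+2\eta)}\quad\text{everywhere}.$$

Put $\delta=e^{-m(\gamma+4\eta)}$. Then $|\delta Q(z)|\le e^{-\eta m}P(|z|)$. Cauchy's inequality and (12) show that $P+\delta Q$ has nonnegative coefficients. Define
$$f_i'=f_i\,(1+\delta Q/P)/Z_i,$$
where the $Z_i$ are normalizing constants. These densities satisfy (1), A1 and A2 with the same slope and limits, and $\alpha_0'=\alpha_0+\log(Z_0/Z_1)$.

At points of the axis where $\chi\ne0$, we have $D_0\le D_0(\rho_1)\le w(\rho_1)<\gamma+\eta$. Similarly $D_1<\gamma+\eta$ where $\chi\ne1$. Hence, for $i=0,1$,
$$|\delta Q/P-i\delta|\le\delta|\chi-i|+e^{-m(w+\eta)}\le2e^{-m(D_i+\eta)}$$
on the axis, and so
$$\int(\delta Q/P-i\delta)^2f_i\le e^{-m(c+2\eta)+o(m)}=o(1/n).$$
It follows that $Z_i=1+i\delta+o(n^{-1/2})$ and $\int(f_i'-f_i)^2/f_i=o(1/n)$. The second relation gives the assertion on total variation. Since $n^{-1/2}=o(\delta)$, the first gives $|\alpha_0'-\alpha_0|\sim\delta$. ∎

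### A.5 Proof of Theorem 3

(i) On $[x_0,x_1]$ the function $D$ attains its minimum $(c-I)/2$ only at $x_*$. Lemma 2 and the continuity of $w$ give both bounds on $\gamma(c)$. For $c'>c$, minimality gives $w_c\le w_{c'}\le w_c+(c'-c)/2$. So $\gamma$ is continuous and nondecreasing. As $\gamma(I)>0$, we have $c_*<I$.

(ii) Put $L=\alpha^\top\tilde r$. By (3), the expected number of controls with $L\ge0$ and cases with $L\le0$ is at most $e^{m(c-I)+o(m)}$. If $c<I$, the sign of $L$ thus separates the samples with probability tending to one, and the logistic likelihood has no maximizer.

Let $c>I$, and put $\pi=e^L/(1+e^L)$,
$$T_0=\sum_j\pi(x_{0j}),\qquad T_1=\sum_j\{1-\pi(x_{1j})\}.$$
Both have mean $n\int f_0f_1/(f_0+f_1)=e^{m(c-I)+o(m)}$. Also $\int\pi^2f_0\ge\frac14\int_{L\ge0}f_0=e^{-mI+o(m)}$. Therefore $T_1-T_0$ has variance $e^{m(c-I)+o(m)}\to\infty$. Its summands are bounded, so it is asymptotically normal.

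The likelihood equation for the intercept says that $T_1-T_0$ vanishes when $\alpha$ is replaced by $\tilde\alpha$. Changing $L$ by at most $\delta$ changes $\pi$ and $1-\pi$ by factors in $[e^{-\delta},e^\delta]$. Hence $\|\tilde\alpha-\alpha\|\le1$ implies
$$|T_1-T_0|\le C\|\tilde\alpha-\alpha\|(T_0+T_1).$$
With probability tending to one, $|T_1-T_0|\ge e^{m\{(c-I)/2-\epsilon/3\}}$ and $T_0+T_1\le e^{m(c-I+\epsilon/3)}$. The assertion follows. ∎

### A.6 Proof of Theorem 4

*Step 1. An explicit solution.* Write $\zeta=s+\mathrm iy$, and let $q(s)=\beta(A^2-s^2)/2$ with $\beta=\sinh^2\xi$ and $A,\xi>0$. Put $F^2=A^2\tanh\xi/\xi$ and use the elliptic coordinates $\zeta=F\cosh(\rho+\mathrm i\vartheta)$. Inside the ellipse $\rho=\xi$, define
$$W_q=\frac{y^2}2+\frac\beta2\operatorname{Re}(A^2-\zeta^2)+\frac{F^2\sinh\xi\cosh\xi}4\,(\sinh2\rho\cos2\vartheta-2\rho).$$
Outside it, put $W_q=0$. Differentiation gives
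$$\partial_sW_q=F\sinh\xi\cos\vartheta\,\sinh(\rho-\xi),\qquad\partial_yW_q=F\cosh\xi\sin\vartheta\,\sinh(\rho-\xi).$$
The gradient vanishes on the ellipse, and the choice of $F$ makes $W_q$ vanish there too. The sign of $\partial_yW_q$ shows that $W_q>0$ inside.

Inside the ellipse and off the focal segment, $\Delta W_q=1$. Across the focal segment $\partial_yW_q$ jumps downward, so $\Delta W_q\le1$ as a distribution. On the real line $W_q\ge q$, with equality on the focal segment.

The major semiaxis is
$$A\{\sinh(2\xi)/(2\xi)\}^{1/2}=A\{1+\beta/3+O(\beta^2)\}.$$
By translation, $W_q$ is defined for every concave quadratic with two real zeros. Suppose the coefficients of $q$ converge to those of a linear function $\Lambda$ with slope $k\ne0$. Then $\beta A\to|k|$. So the real section of the ellipse converges to the half-line $\{\Lambda>0\}$ extended by the length $|k|/3$.

*Step 2. Rescaling.* Put $\omega=x_*(1-x_*)$, $a_i=|\psi_i'(x_*)|$, and $c=I-\omega\lambda^2g$ for a fixed $g>0$. Set $z=z_*e^{\lambda\zeta}$, and divide $U$, $w$ and $D_i$ by $\omega\lambda^2$, keeping their names. Before rescaling, the second derivative of $U(e^t)$ is $x(1-x)\{1+O(\lambda)\}$. After rescaling, locally uniformly as $\lambda\to0$,
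$$\Delta U\to1,\qquad D_0\to\Lambda_0=-\frac{g+a_0s}2,\qquad D_1\to\Lambda_1=\frac{a_1s-g}2.$$
The two extended half-lines of Step 1 end at $-g/a_0+a_0/6$ and $g/a_1-a_1/6$. They overlap if $g<a_0a_1/6$ and are separated if $g>a_0a_1/6$.

*Step 3. The case $g<a_0a_1/6$.* Take $q_i=\Lambda_i-\beta s^2/2$, with $\beta$ so small that the two open ellipses cover $K=[-g/a_0-1,\,g/a_1+1]$. In each ellipse with its focal segment removed, $\Delta(w-W_{q_i})\le o(1)$. On the boundary of that domain, $w-W_{q_i}\ge-o(1)$. The maximum principle gives $w\ge W_{q_i}-o(1)$, so $w>0$ on $K$ for small $\lambda$. On the rest of $[z_0,z_1]$ we have $w\ge D>0$ by A2. Thus $\gamma(c)>0$.

*Step 4. The case $g>a_0a_1/6$.* Fix $s_0$ strictly between the extended half-lines, and define $q_i$ by
$$(1-4\beta)q_i=\Lambda_i+\beta-\beta(s-s_0)^2/2.$$
For small fixed $\beta$, the two closed ellipses lie on opposite sides of the line $s=s_0$. Let $R\ge0$ be $U$ minus its tangent at $s_0$, regarded as a radial function on the sphere. Put
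$$\bar w=(1-4\beta)(W_{q_0}+W_{q_1})+2\beta R.$$

For small $\lambda$ we have $1-4\beta\le(1-2\beta)\Delta U$ on the ellipses, so $U-\bar w$ is subharmonic. On each fixed real interval $R\to(s-s_0)^2/2$, and hence $\bar w\ge\max(\Lambda_0,\Lambda_1)+\beta-o(1)\ge D$ there. The rescaled $D$ is Lipschitz uniformly in $\lambda$, and $R$ is convex. Therefore $2\beta R\ge D$ outside a sufficiently large fixed interval. So $\bar w$ is admissible, and $\bar w(s_0)=0$ gives $\gamma(c)=0$.

Since $\gamma$ is nondecreasing, Steps 3 and 4 show that $(I-c_*)/(\omega\lambda^2)\to a_0a_1/6$. ∎
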